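\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\renewcommand{\proofname}{\normalfont\bfseries Proof of the Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\MA}{\mathsf{MA}\,}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hyp}{\textsf{Hyp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{center}
{\LARGE\bf The exact Hausdorff error of a polytope with\\[1mm] i.i.d.\ facet normals, in dimension five and higher}
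\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the plane, the partial sums of centred i.i.d.\ vectors sorted by angle form a convex polygon. In $\R^d$, Minkowski's theorem turns $n$ such vectors into a polytope. When the directions have a smooth positive density and the lengths are a smooth positive function of the directions, we find for all $d\ge5$ the exact asymptotics, in probability, of the Hausdorff distance from this polytope to its limit shape. For $d=5$ it is an explicit multiple of $\log n/\sqrt n$. For $d\geq6$ it is a multiple of $(\log n/n)^{2/(d-1)}$, given by a variational problem for the Monge--Amp\`ere operator.
\end{abstract}

\section{Introduction}

Fix $d\geq 2$, put $m=d-1$, and draw independent points $X_1,X_2,\dots$ from a distribution $\mu$ on the unit sphere $\Sp$ of $\R^d$. Given $f:\Sp\to(0,\infty)$, consider the vectors
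\[
V_i=\frac1n\big(f(X_i)X_i-b_n\big),\quad 1\le i\le n,\qquad\text{where}\quad b_n=\frac1n\sum_{i=1}^nf(X_i)X_i .
\]
Their sum is $0$. If $d=2$ and they are sorted by angle, their partial sums are the vertices of a convex polygon. Polygons of this kind were studied by Marckert \& Renault \cite{MR1}, and led them to their functional central limit theorem for sorted sums \cite{MR2}.

For $d\geq3$ the vectors cannot be sorted, but the polygon (rotated by a right angle) has an exact analogue. The \emph{area measure} of a convex body is the image of the area on its boundary by the outer normal map. By Minkowski's theorem \cite[Sec.~8.2]{Sch}, a centred finite measure on $\Sp$ which is not carried by a hyperplane is the area measure of a unique convex body with centroid $0$. Let $P_n$ be the polytope associated in this way with
\[
\nu_n=\sum_{i=1}^n|V_i|\,\delta_{V_i/|V_i|}.
\]
This paper is about the fluctuations of $P_n$, under the following hypothesis.
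\begin{quotation}
\noindent\Hyp: $\mu$ has a positive $C^\infty$ density with respect to the surface measure $\sigma$ of $\Sp$, the function $f$ is positive and $C^\infty$, and $\E(f(X_1)X_1)=0$.
\end{quotation}
Then $P_n$ is well defined with probability tending to one. Its limit shape is the body $K$ with centroid $0$ and area measure $\nu=f\mu$. This body has a smooth boundary with positive curvature \cite{CY}. Write $\kappa(x)$ for the Gauss curvature at the point with normal $x$, so that $d\nu=d\sigma/\kappa$, and set
\[
a(x)=f(x)\sqrt{\kappa(x)},\qquad u_n(x)=h_{P_n}(x)-h_K(x),\qquad x\in\Sp,
\]
where $h_K(x)=\max_{y\in K}\ip xy$ is the support function. The Hausdorff distance $d_H(P_n,K)$ equals $\|u_n\|_\infty$.

Two constants are needed. Let $\cC$ be the set of convex functions $\psi:\R^m\to\R$ such that $\psi(z)-|z|^2/2\to0$ at infinity. With $D^2\psi$ the Hessian, which exists almost everywhere, put
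\[
H_+(s)=s\log s-s+1,\qquad H_-(s)=s-1-\log s,\qquad I_\pm(\psi)=\int_{\R^m}H_\pm\big(1\wedge\det D^2\psi\big)\,dz .
\]
Let $\omega_m$ be the volume of the unit ball of $\R^m$, and define
\[
\begin{array}{lll}
\eps_n=\dfrac{\log n}{\sqrt n},& c_+=c_-=\dfrac1{4\pi}&\text{if }d=5,\\[4mm]
\eps_n=\Big(\dfrac{\log n}{n}\Big)^{2/m},\quad& c_\pm=\sup\{\psi(0):\psi\in\cC,\ I_\pm(\psi)\le1\}\quad&\text{if }d\geq6.
\end{array}
\]

\begin{theo}\label{main}
Assume \Hyp\ and $d\geq5$. For each sign and each non-empty open set $O\subset\Sp$,
\begin{equation}\label{eq:main}
\frac1{\eps_n}\sup_{x\in O}\big(\pm u_n(x)\big)\longrightarrow c_\pm\sup_{x\in O}a(x)^{2/m}\qquad\text{in probability.}
\end{equation}
For $d\geq6$ the constants satisfy
\begin{equation}\label{eq:const}
0<c_-<c_+,\qquad 1<2\,\omega_m^{2/m}c_+\le\frac{d+2}{d-3}.
\end{equation}
In particular, for all $d\ge5$, $d_H(P_n,K)/\eps_n\to c_+\max_\Sp a^{2/m}$ in probability.
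\end{theo}

Thus the graph of $u_n/\eps_n$ fills the band between $-c_-a^{2/m}$ and $c_+a^{2/m}$. This band is symmetric for $d=5$. For $d\geq6$ the polytope sticks out of $K$ further than it cuts into it; we do not have a closed form for $c_\pm$ in that case.

Take $f=1$. Then $K$ has area one, and the $X_i$ are the normals at independent uniform points $Y_i$ of $\partial K$. So $P_n$ reconstructs $K$ from the normals alone. If the points themselves are known one can use their convex hull, whose Hausdorff error is equivalent in probability to $\frac12\big(\max\sqrt\kappa\,\log n/(\omega_mn)\big)^{2/m}$, by Glasauer \& Schneider \cite{GS}. Hence for $d\geq6$ \emph{forgetting all the positions multiplies the error asymptotically by the constant $2\omega_m^{2/m}c_+$}. This constant is the same for all smooth positively curved $K$, and it tends to $1$ as $d\to\infty$. For $d=5$ the ratio has order $\sqrt{\log n}$.
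\medskip

Reconstruction from random normals was studied by Abdallah \& M\'erigot \cite{AM}, from whom we take the centring by $b_n$. They obtain the upper bound $n^{-2/(d(d+3))}$ for arbitrary convex bodies from a stability estimate for Minkowski's problem; see \cite{BMR} for recent estimates of that type. We know of no earlier exact asymptotics for $d_H(P_n,K)$ with $d\geq5$, even when $K$ is a ball.

Random optimal matching is a close relative of our problem. There, linearising the Monge--Amp\`ere equation was proposed in \cite{CLPS} and justified in several forms by Ambrosio, Stra \& Trevisan \cite{AST} and Goldman, Huesmann \& Otto \cite{GHO}. Gonz\'alez-Sanz, Mordant \& Sheng \cite{GMS} prove rates and a functional central limit theorem for empirical transport potentials. We linearise too. The Green function of our linear operator is square integrable only for $d\le4$, a range we do not treat. For $d=5$ the linear term is a logarithmically correlated field, like the four-dimensional membrane model \cite{Ku}. For $d\geq6$ the extremes come from caps holding $O(\log n)$ points, where the equation is fully nonlinear. The possible local densities are described by an Erd\H os--R\'enyi law of the kind proved by Deheuvels \& Mason \cite{DM}.
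\medskip

\noindent{\bf Note.} For $d\ge6$, $c_\pm$ is the best constant in the inequality $\psi(0)\le c_\pm I_\pm(\psi)^{2/m}$ on $\cC$. Sharp inequalities with total variation in place of entropy are studied by Jin, Tu \& Xiong \cite{JTX}.
\medskip

The main difficulty is the quadratic error in the linearisation. Each of about $\log n$ dyadic scales contributes to it, and the sum of the natural bounds is not $o(\eps_n)$. We show that this error is almost a local function of the sample, so that it averages out at all but $O(\log\log n)$ scales (Lemma \ref{lem:avg}). A compactness argument then handles the smallest scale.

\section{Proof of Theorem \ref{main}}

From now on $m\geq4$ and $n$ is large. We write $u=u_n$, $\mu_n=\frac1n\sum_{i\le n}\delta_{X_i}$, and
\[
r_n=(\log n/n)^{1/m},\qquad\gamma=\frac1{m+2},\qquad\Gamma(z)=\frac{|z|^{2-m}}{m(m-2)\omega_m},
\]
so that $-\Delta\Gamma=\delta_0$ on $\R^m$. Constants $C$ and $O(\cdot)$ depend only on $d,\mu,f$ unless stated otherwise. ``W.h.p.''\ means with probability tending to one. Distances on $\Sp$ are Euclidean. The sample is a Poisson process of intensity $n\mu$ conditioned to have $n$ points, so an event of probability $o(n^{-1/2})$ for this process has probability $o(1)$ for the sample.

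For a convex $\psi:\R^m\to\R$, let $\MA\psi(E)=|\partial\psi(E)|$ be its Monge--Amp\`ere measure and $\psi^*$ its Legendre transform. The set $\cC$ is stable under $\psi\mapsto\psi^*$. We use four classical facts.
\begin{itemize}
\item[(M1)] $\MA\psi$ is vaguely continuous under locally uniform convergence of $\psi$. Its absolutely continuous part has density $\det D^2\psi$ \cite{Fi,McC}.
\item[(M2)] If $\psi,\chi\in\cC$ and $\MA\psi\le\MA\chi$, then $\psi\geq\chi$. This is the comparison principle \cite{Fi} on large balls.
\item[(M3)] If $\MA\psi$ is Lebesgue measure on $\R^m$, then $\psi$ is a quadratic polynomial (J\"orgens, Calabi, Pogorelov; see \cite{CL,Fi} for weak solutions).
\item[(M4)] For $\chi\in\cC$, $\MA\chi^*$ is the image of Lebesgue measure by $\nabla\chi$. It has a density $\rho$ if and only if $\det D^2\chi>0$ a.e., and then $\rho(\nabla\chi)\det D^2\chi=1$ a.e.\ \cite[Sec.~4]{McC}. As $sH_+(1/s)=H_-(s)$, it follows that $\int H_+(1\vee\rho)=I_-(\chi)$.
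\end{itemize}

\subsection*{The constants $c_+$ and $c_-$}

\begin{lem}\label{lem:const}
If $m\geq5$, then \eqref{eq:const} holds, and $\psi(0)\le c_\pm I_\pm(\psi)^{2/m}$ for all $\psi\in\cC$.
\end{lem}
\begin{proof}
Replacing $\psi$ by $t\psi(\cdot/\sqrt t)$ multiplies $\psi(0)$ by $t$ and $I_\pm$ by $t^{m/2}$. So only \eqref{eq:const} needs a proof.

Let $I_+(\psi)<\infty$, $s=1\wedge\det D^2\psi$ and $g=m(1-s^{1/m})$. Since $g\le m(1-s)$ and $(1-s)^2\le2H_+(s)$, we have $g\in L^2\cap L^\infty$. Moreover $\Gamma$ is integrable near $0$ and square integrable away from $0$. The arithmetic-geometric mean inequality gives $-\Delta(\psi-|z|^2/2)\le g$ as distributions. By the maximum principle,
\begin{equation}\label{eq:pot}
\psi(0)\le\int\Gamma g .
\end{equation}
Next, $g\le mH_+(s)+1-s$. Indeed the difference, as a function of $s\in[0,1]$, is concave and then convex, is positive at $0$, and vanishes with its derivative at $1$. Suppose $I_+(\psi)\le\omega_m$. Since $0\le H_+(s)\le1$ and $\Gamma$ is radially decreasing,
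\[
\psi(0)\le(m+1)\int_{|z|<1}\Gamma+\Big(2\omega_m\int_{|z|>1}\Gamma^2\Big)^{1/2}
=\frac{m+1}{2(m-2)}+\frac1{m-2}\sqrt{\frac2{m(m-4)}}\le\frac{m+3}{2(m-2)} .
\]
This is the upper bound for $c_+$. For the lower bound take
\[
\psi(z)=\frac{|z|^2}2+\int_{|z|}^\infty\big(t-(t^m-1)_+^{1/m}\big)\,dt .
\]
It has $\det D^2\psi=\mathbf 1_{|z|>1}$, $I_+(\psi)=\omega_m$ and $\psi(0)>1/2$. Adding a small smooth compactly supported function to $|z|^2/2$ shows that $c_->0$.

Finally, expanding in powers of $1-s$ gives $H_-(s)-H_+(s)\geq(1-s)^3/6$ on $[0,1]$. Hence $c_-\le c_+$. If they were equal, there would be $\psi_k$ with $I_-(\psi_k)\le1$ and $\psi_k(0)\to c_+$. This forces $I_+(\psi_k)\to1$, and then $g_k\to0$ in $L^3$. As $g_k$ is bounded in $L^2\cap L^\infty$, we get $\int\Gamma g_k\to0$, contradicting \eqref{eq:pot}.
\end{proof}

\subsection*{The Green function and the sample}

Let $y(x)$ be the point of $\partial K$ with normal $x$. Let $A(x)=dy(x)=\nabla^2h_K+h_K\,\mathrm{Id}$, a positive definite operator on $x^\perp$ with $\det A=1/\kappa$. The smooth function
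\[
\cc(x,x')=h_K(x')-\ip{y(x)}{x'}
\]
lies between $C^{-1}|x-x'|^2$ and $C|x-x'|^2$. A \emph{chart at $x$} is a map
\[
\pi(z)=\frac{x+Mz}{|x+Mz|},\qquad M:\R^m\to x^\perp\ \text{linear},\quad M^{T}A(x)M=\mathrm{Id}.
\]
Then $|\det M|=\sqrt{\kappa(x)}$. In a chart, $\nu$ and $\mu$ have densities $\kappa(x)^{-1/2}(1+O(|z|))$ and $a(x)^{-1}(1+O(|z|))$ near $0$, and
\begin{equation}\label{eq:cost}
\cc(\pi(z),\pi(z'))=\tfrac12|z-z'|^2\big(1+O(|z|+|z'|)\big).
\end{equation}
The sample seen at scale $r$ is the measure
\[
\lambda_{\pi,r}=\frac{a(x)}{nr^m}\sum_{i\le n:\ \ip{X_i}x>0}\delta_{\pi^{-1}(X_i)/r},
\]
whose mean is locally close to Lebesgue measure.

The linearised Minkowski problem involves the self-adjoint elliptic operator
\[
L\phi=-\dv\big(\det A\;A^{-1}\nabla\phi\big)-\det A\,\tr(A^{-1})\,\phi .
\]
By a theorem going back to Hilbert, its kernel consists of the linear functions (see \cite{CY}). Put $p_x(x')=\ip x{y(x')}\det A(x')/|K|$. The divergence theorem on $K$ shows that $\delta_x-p_x$ is orthogonal to the linear functions. Let $G(x,\cdot)$ be the solution of $LG(x,\cdot)=\delta_x-p_x$ orthogonal to them. The standard parametrix construction \cite[Ch.~7]{Ta} gives, uniformly in $x$,
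\begin{equation}\label{eq:green}
|\nabla^k_{x'}G(x,x')|\le C|x-x'|^{2-m-k}\ \ (0\le k\le3),\qquad G(x,\pi(z))=\sqrt{\kappa(x)}\,\Gamma(z)+O(|z|^{3-m}),
\end{equation}
where $\pi$ is a chart at $x$ and $|z|\le1$.

Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Define
\[
G_\ell(x,x')=\vartheta(|x-x'|/\ell)\,G(x,x'),\qquad Z_\ell(x)=(\mu-\mu_n)\big(fG_\ell(x,\cdot)\big),\qquad Z=Z_{r_n}.
\]
Let $\cD=\{2^jr_n:j\geq0\}\cap(0,8]$. An \emph{$\ell$-bump} is a function $\phi$ supported in a ball of radius $\ell$ of $\Sp$, with $|\nabla^k\phi|\le\ell^{2-m-k}$ for $0\le k\le3$. For $\ell\in\cD$,
\begin{equation}\label{eq:dyadic}
G_\ell(x,\cdot)=\sum_{\ell'\in\cD,\ \ell'\geq\ell}(G_{\ell'}-G_{2\ell'})(x,\cdot),
\end{equation}
and the term of index $\ell'$ is $C$ times an $\ell'$-bump. Finally let $\cN$ be a maximal $r_n$-separated subset of $\Sp$, so that $\#\cN\le n$. Let $\hat x$ denote a point of $\cN$ nearest to $x$.

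\begin{lem}\label{lem:sample}
There is a deterministic sequence $\eta_n\to0$ such that the following hold w.h.p.
\begin{itemize}
\item[(a)] $\|u\|_\infty\le\eta_n$ and $|b_n|\le r_n^2(\log n)^{-1/4}$.
\item[(b)] For all $r_n\le r\le\ell\le16$, every ball of radius $\ell$ has $\mu_n$-mass at most $C\ell^m$. Every $\phi$ supported in such a ball, bounded by $1$ and $(1/r)$-Lipschitz, satisfies
\begin{align}
|\nu_n(\phi)-\mu_n(f\phi)|&\le C\ell^m|b_n|/r,\label{eq:centre}\\
|\nu_n(\phi)-\nu(\phi)|&\le C\ell^m\big((nr^m)^{-\gamma}+r_n/\ell\big).\label{eq:lip}
\end{align}
\item[(c)] $|Z_\ell(x)-Z_{2\ell}(x)|\le Cr_n^2(r_n/\ell)^{(m-4)/2}$ for all $x\in\cN$ and $\ell\in\cD$.
\end{itemize}
\end{lem}
\begin{proof}
We have $\E|b_n|^2=O(1/n)$, and $\nu_n\to\nu$ weakly almost surely. The solution of Minkowski's problem depends continuously on the measure \cite[Thm.~3.1]{AM}. This gives (a). Item (c) follows from Bernstein's inequality and a union bound, because an $\ell$-bump is bounded by $\ell^{2-m}$ and has variance $O(\ell^{4-m})$.

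For (b), consider the numbers $s=2^jn^{-1/m}\le16$, $j\ge0$. For each of them, partition $\Sp$ into cells of diameter at most $2s$ and $\mu$-mass at least $s^m/C$. Take a ball with centre in $\cN$ and radius $\ell=2^ir_n\in[s,64]$, $i\ge0$. It meets $O((\ell/s)^m)$ cells, so these cells have $\exp(O((\ell/s)^m))$ unions. Apply Bernstein's inequality to every such union. W.h.p., for all these $s$ and all these balls,
\begin{equation}\label{eq:cells}
\sum_{\text{cells $F$ meeting the ball}}|\mu_n(F)-\mu(F)|\le C\ell^m\big((ns^m)^{-1/2}+(r_n/\ell)^{m/2}\big).
\end{equation}
By enlarging balls, the same holds for any centre and any radius $\ell\in[r_n\vee s,16]$. The mass bound follows.

Here and below, $\Phi$ denotes the $1$-homogeneous extension of $\phi$ to $\R^d$. We have $\nu_n(\phi)=\frac1n\sum_i\Phi(f(X_i)X_i-b_n)$. Deleting $b_n$ changes each value of $\Phi$ by $O(|b_n|/r)$, and only when $X_i$ is within $O(|b_n|)$ of the support. This proves \eqref{eq:centre}. For \eqref{eq:lip}, replace $f\phi$ by a constant on each cell, at a cost $O(\ell^ms/r)$. Then use \eqref{eq:cells} with $s$ of order $r(nr^m)^{-\gamma}$, and \eqref{eq:centre} with $|b_n|/r\le r_n$.
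\end{proof}

\subsection*{Linearisation}

In this subsection the sample satisfies (a)--(c), and $r$ is any number such that
\begin{equation}\label{eq:r}
r_n\le r\le r_0,\qquad\|u\|_\infty\le r^2,
\end{equation}
where $r_0$ is a small constant.

The polytope $P_n$ lies between the bodies with support functions $h_K\pm r^2$, whose boundaries are $\{y(x)\pm r^2x\}$. A ray from an interior point meets $\partial P_n$ exactly once. Hence $\partial P_n$ is parametrised bijectively by $x\mapsto y(x)+v(x)x$, for a function $v$ with $|v|\le r^2$. By the definition of $h_{P_n}$,
\begin{equation}\label{eq:dual}
v(x)\ip x{x'}\le u(x')+\cc(x,x')\qquad(x,x'\in\Sp),
\end{equation}
with equality exactly when $x'$ is an outer normal of $P_n$ at $y(x)+v(x)x$. Equality forces $|x-x'|\le Cr$. Each $x$, and each $x'$, belongs to a pair with equality. The first derivatives of $\cc$ are $O(r)$ at distance $O(r)$ from the diagonal. It follows from \eqref{eq:dual} that $u$ and $v$ are $Cr$-Lipschitz.

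At almost every $x$, differentiating the parametrisation gives the outer normal
\[
Tx=\frac{x+\zeta(x)}{|x+\zeta(x)|},\qquad\zeta=-(A+v\,\mathrm{Id})^{-1}\nabla v=O(r),
\]
and the Jacobian $|x+\zeta|\det(A+v\,\mathrm{Id})$. By the area formula,
\begin{equation}\label{eq:area}
\nu_n(\phi)=\int\Phi(x+\zeta)\det(A+v\,\mathrm{Id})\,d\sigma=\int\phi(Tx)\,\big(1+O(r^2)\big)\,d\nu(x).
\end{equation}
From \eqref{eq:dual} we also get
\begin{equation}\label{eq:uv}
u(Tx)+\cc(x,Tx)+O(r^4)=v(x)\le u(x).
\end{equation}
Define the quadratic term
\[
Q(\phi)=\int D^2\Phi(x)(\zeta,\zeta)\,d\nu(x).
\]

\begin{lem}\label{lem:lin}
If $r\le\ell\le8$ and $\phi$ is an $\ell$-bump, then
\begin{align}
\int v\,L\phi\,d\sigma&=(\nu-\nu_n)(\phi)+\tfrac12Q(\phi)+O(r^3/\ell),\label{eq:lin}\\
|Q(\phi)|&\le Cr^2\big(r/\ell+(nr^m)^{-\gamma}\big).\label{eq:energy}
\end{align}
\end{lem}
\begin{proof}
The integrand in \eqref{eq:area} vanishes outside a ball of radius $C\ell$. Insert in it
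\begin{gather*}
\Phi(x+\zeta)=\phi+\ip{\nabla\phi}\zeta+\tfrac12D^2\Phi(\zeta,\zeta)+O(r^3\ell^{-m-1}),\\
\zeta=-A^{-1}\nabla v+O(r^3),\qquad\det(A+v\,\mathrm{Id})=\det A\,\big(1+v\tr A^{-1}+O(r^4)\big).
\end{gather*}
The terms linear in $v$ give $-\int vL\phi\,d\sigma$ after an integration by parts. This proves \eqref{eq:lin}.

Let $0\le\chi\le1$ be $(1/\ell)$-Lipschitz, equal to $1$ on the support of $\phi$, and supported in a ball of radius $2\ell$. By \eqref{eq:uv} and then \eqref{eq:area},
\[
\int\chi(x)\,\cc(x,Tx)\,d\nu\le\int\chi(x)\big(u(x)-u(Tx)\big)\,d\nu+Cr^4\ell^m\le(\nu-\nu_n)(\chi u)+Cr^3\ell^{m-1}.
\]
Apply \eqref{eq:lip} to $\chi u/(Cr^2)$. Since $|\zeta|^2\le C\cc(x,Tx)$ and $|D^2\Phi|\le C\ell^{-m}$, we obtain \eqref{eq:energy}.
\end{proof}

\subsection*{Averaging of the quadratic term}

The bound \eqref{eq:energy} can be summed over $\cD$ only if $nr^m$ exceeds a large power of $\log n$. To go below this threshold, set
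\[
\bar r=n^{-1/m}(\log n)^3,\qquad\Lambda=\lceil(\log n)^{16}\rceil,\qquad\delta=\Lambda^{-2m}.
\]
Call a sample \emph{tame} if it satisfies (a)--(c) and $\|u\|_\infty\le\bar r^2$.

\begin{lem}\label{lem:avg}
W.h.p., if the sample is tame, then $|Q(\phi)|\le C\bar r^2\Lambda^{-1/2}$ for every $\ell\in[\Lambda^3\bar r,\delta]$ and every $\ell$-bump $\phi$.
\end{lem}
\begin{proof}
Fix a $\delta$-net of $\Sp$ with $O(\delta^{-m})$ points, and one chart at each of them. Every bump in the statement is supported within $2\delta$ of a point $x_0$ of this net. Let $\pi$ be the chart at $x_0$. We work in a window $|z|\le C\delta/\bar r$ whose image under $z\mapsto\pi(\bar rz)$ contains $B(x_0,3\delta)$. For a tame sample put
\[
U(z)=\bar r^{-2}u(\pi(\bar rz)),\qquad S(z)=\bar r^{-1}\pi^{-1}\big(T\pi(\bar rz)\big),\qquad F(z,p)=U(p)+\tfrac12|z-p|^2 .
\]
The previous subsection applies with $r=\bar r$. So $U$, its Lipschitz constant, and $S(z)-z$ are $O(1)$. By \eqref{eq:cost} and \eqref{eq:dual},
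\begin{equation}\label{eq:min}
F(z,S(z))\le F(z,p)+\Lambda^{-1}\qquad\text{whenever }|p-z|=O(1),
\end{equation}
the actual error being $O(\delta)$.

Tile $\R^m$ by cubes of side $\Lambda$, and keep those inside the window. Suppose that $g$ vanishes outside one cube, and that $g$ and its Lipschitz constant are $O(1)$. Then \eqref{eq:area} and \eqref{eq:centre} give
\begin{equation}\label{eq:push}
\int g(S(z))\,dz=\lambda_{\pi,\bar r}(g)+O(\delta\Lambda^m).
\end{equation}
The \emph{pattern} of a cube $\sB$ is the list of the numbers of rescaled sample points in its subcubes of side $1/\Lambda$. Its \emph{tensor} is the matrix $\Lambda^{-m}\int_\sB(S(z)-z)^{\otimes2}dz$.
\smallskip

\noindent\emph{Step 1: the pattern determines the tensor up to $O(\Lambda^{-1/2})$.} This is a local argument in the spirit of the stability of optimal transport maps \cite{Be}. Take two tame samples and one cube for each, with the same pattern. Translate both cubes onto $\sB=[0,\Lambda)^m$, and use primes for the second sample. Set
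\[
\Theta(z)=F(z,S'(z))-F(z,S(z)),\qquad\Theta'(z)=F'(z,S(z))-F'(z,S'(z)).
\]
Both are at least $-\Lambda^{-1}$ by \eqref{eq:min}. Their sum is $w(S'(z))-w(S(z))$, where $w=U-U'$. Let $g=w\cdot(1\wedge\mathrm{dist}(\cdot,\sB^c))$. As the displacements are bounded,
\[
\int_\sB w(S(z))\,dz=\int g(S(z))\,dz+O(\Lambda^{m-1}),
\]
and likewise for $S'$. The patterns agree and $\lambda_{\pi,\bar r}(\sB)=O(\Lambda^m)$, so the two values of $\lambda_{\pi,\bar r}(g)$ differ by $O(\Lambda^{m-1})$. Thus \eqref{eq:push} yields $\int_\sB(\Theta+\Theta')=O(\Lambda^{m-1})$, and therefore
\begin{equation}\label{eq:gap}
\int_\sB\Theta\le C\Lambda^{m-1}.
\end{equation}

Let $e$ be a coordinate vector or its opposite, $t=\Lambda^{-1/2}$ and $z_+=z+te$. By \eqref{eq:min},
\[
F(z_+,S(z_+))\le F(z_+,S'(z))+\Lambda^{-1},\qquad F(z,S'(z))\le F(z,S(z_+))+\Theta(z)+\Lambda^{-1}.
\]
Adding these gives $t\ip e{S'(z)-S(z_+)}\le\Theta(z)+2/\Lambda$. In the same way, $t\ip e{S(z)-S(z_+)}\le2/\Lambda$. Hence
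\[
\max\big(0,\ip e{S'(z)-S(z)}\big)\le\ip e{S(z+te)-S(z)}+\frac{\Theta(z)+3/\Lambda}t .
\]
Because $S(z)-z$ is bounded, the first term on the right has integral $t\Lambda^m+O(t\Lambda^{m-1})$ over $\sB$. Sum over $e$ and use \eqref{eq:gap}. We get $\Lambda^{-m}\int_\sB|S-S'|\le C\Lambda^{-1/2}$, which proves Step 1.
\smallskip

\noindent\emph{Step 2: a law of large numbers.} There are countably many patterns. For each one, choose a tame sample and a cube showing this pattern, and let $q(\text{pattern})$ be the tensor of that cube. If there is none, put $q=0$. Then $q$ is a deterministic function bounded by $C$. By Step 1, in any tame sample the tensor of any cube is $q(\text{its pattern})+O(\Lambda^{-1/2})$.

For the Poisson process, the patterns of distinct cubes are independent. Their laws differ in total variation by $O(\delta\,n(\Lambda\bar r)^m)=O(1/\Lambda)$, since the intensity varies by a factor $1+O(\delta)$ in the window. So all the means of $q$ are within $O(1/\Lambda)$ of one matrix $\bar q$, which depends only on $n$ and $\pi$. Group the cubes into blocks of side $\Lambda^2$. By Hoeffding's inequality, the average of $q$ over a block is $\bar q+O(\Lambda^{-1/2})$, except with probability $C\exp(-\Lambda^{m-1}/C)$. The sum of these probabilities over all blocks and charts is $o(n^{-1/2})$. Hence w.h.p., if the sample is tame, the mean of $(S(z)-z)^{\otimes2}$ over every block is $\bar q+O(\Lambda^{-1/2})$.
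\smallskip

\noindent\emph{Step 3: cancellation.} Let $M$ be the linear map defining $\pi$, and put $\tilde\phi(\xi)=\Phi(x_0+M\xi)$. At $x=\pi(\xi)$, with $\xi=\bar rz$, we have $\zeta=\bar rM(S(z)-z)+O(\delta\bar r)$. Since $D^2\Phi$ is homogeneous of degree $-1$ and $\int|D^2\Phi|\,d\nu\le C$,
\[
\bar r^{-2}Q(\phi)=\kappa(x_0)^{-1/2}\int\tr\Big(D^2\tilde\phi(\xi)\,\big(S(\xi/\bar r)-\xi/\bar r\big)^{\otimes2}\Big)\,d\xi+O(\delta).
\]
Replace $D^2\tilde\phi$ by its mean on each block. This costs $O(\Lambda^2\bar r/\ell)=O(1/\Lambda)$. By Step 2, the second factor can then be replaced by $\bar q$ at a cost $O(\Lambda^{-1/2})$. What remains is zero, because $\int D^2\tilde\phi\,d\xi=0$.
\end{proof}

Let $E_n$ be events with $\PP(E_n)\to1$ on which the conclusions of Lemmas \ref{lem:sample} and \ref{lem:avg} hold. Write $\osc(u,B)=\sup_Bu-\inf_Bu$.

\begin{lem}\label{lem:key}
On $E_n$, for all $r$ satisfying \eqref{eq:r}, all $x\in\Sp$ and all $\ell\in\cD$ with $\ell\geq r$,
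\[
|u(x)-Z_\ell(x)|\le C\osc\big(u,B(x,C\ell)\big)+Cr^2\big(r/\ell+\ell^2+(\log n)^{-\gamma/2}\big).
\]
\end{lem}
\begin{proof}
Apply \eqref{eq:lin} to the $O(\log n)$ terms of \eqref{eq:dyadic}. The remainders add up to $O(r^3/\ell)$. By \eqref{eq:centre}, replacing $\nu_n$ by $f\mu_n$ costs $O(\sum_{\ell'}\ell'|b_n|)=O(|b_n|)$.

Consider the quadratic terms. If $r>\bar r$, then $(nr^m)^{-\gamma}\le(\log n)^{-2}$, and \eqref{eq:energy} bounds their sum by $Cr^2(r/\ell+1/\log n)$. If $r\le\bar r$, the sample is tame. By Lemma \ref{lem:avg}, the scales in $[\Lambda^3\bar r,\delta]$ then contribute at most $C\bar r^2\Lambda^{-1/2}\log n\le Cr^2/\log n$. There are $O(\log\log n)$ other scales, and for them we use \eqref{eq:energy} with $nr^m\geq\log n$. In both cases
\[
\int v\,LG_\ell(x,\cdot)\,d\sigma=Z_\ell(x)+O\big(r^3/\ell+r^2(\log n)^{-\gamma/2}\big).
\]

Write $LG_\ell(x,\cdot)=k-p_x$. The function $k$ is supported in $B(x,\ell)$, and $|k|\le C\ell^{-m}$. Testing against the linear function $\ip x\cdot$ gives $\int k\,d\sigma=1+O(\ell^2)$. By \eqref{eq:uv}, $u(Tx')-Cr^4\le v(x')\le u(x')$ almost everywhere. Therefore
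\[
\int vk\,d\sigma=u(x)+O\big(\osc(u,B(x,C\ell))+r^2\ell^2\big).
\]
Finally, $P_n$ and $K$ both have centroid $0$, so
\[
0=\int_\Sp\int_0^{v(x')}\big(y(x')+tx'\big)\det\big(A(x')+t\,\mathrm{Id}\big)\,dt\,d\sigma(x')=\int vy\,d\nu+O(r^4).
\]
Thus $\int vp_x\,d\sigma=O(r^4)$, and the lemma follows.
\end{proof}

\subsection*{Local limits}

To prove an asymptotic bound in probability, it is enough to prove it for every deterministic sequence of samples whose $n$th term lies in $E_n$. We fix such a sequence and pass freely to subsequences. We may also shrink $E_n$, as long as $\PP(E_n)\to1$.

\begin{lem}\label{lem:blow}
Let $r=r(n)\to0$ satisfy $r\geq r_n$.
\begin{itemize}
\item[(i)] Assume $\|u\|_\infty=O(r^2)$, and let $\pi_n$ be any charts. Along a subsequence, $r^{-2}u(\pi_n(r\,\cdot))$ converges locally uniformly to a bounded function $U$. The function $\psi=U+|z|^2/2$ is convex, and $\lambda_{\pi_n,r}\to\MA\psi$ vaguely.
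\item[(ii)] If $\|u\|_\infty\le r^2$ and $r/r_n\to\infty$, then $\sup_x|u(x)-Z(\hat x)|=o(r^2)$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $\pi_n$ be given by $(x_n,M_n)$, and put $w=x_n+rM_nz$. The function
\[
\psi_n(z)=r^{-2}\big(h_{P_n}(w)-\ip{y(x_n)}w\big)
\]
is convex. By \eqref{eq:cost} it equals $|z|^2/2+r^{-2}u(\pi_n(rz))+o(1)$ locally uniformly, so a subsequence converges. The subdifferential $\partial\psi_n(z)$ is a translate of the image by $r^{-1}M_n^T$ of the face of $P_n$ with normal $w$. Hence $\MA\psi_n$ is the measure $r^{-m}\sqrt{\kappa(x_n)}\,\ip{x_n}{\cdot}\,\nu_n$, read in the coordinate $z$. By \eqref{eq:centre} it has the same vague limit as $\lambda_{\pi_n,r}$. Now use (M1).

(ii) By \eqref{eq:lip}, $\MA\psi$ is Lebesgue measure for every limit in (i). By (M3), the bounded function $U$ is then constant. The charts being arbitrary, $\sup_x\osc(u,B(x,Rr))=o(r^2)$ for each fixed $R\ge1$. Take $\ell\in\cD\cap[Rr,2Rr)$. Lemma \ref{lem:key} gives $|u(x)-Z_\ell(\hat x)|\le Cr^2/R+o(r^2)$. Lemma \ref{lem:sample}(c) gives $|Z_\ell(\hat x)-Z(\hat x)|\le Cr_n^2\log(2Rr/r_n)=o(r^2)$. Let $R\to\infty$.
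\end{proof}

\subsection*{The case $d\geq6$}

The next lemma is the version of the Erd\H os--R\'enyi law that we need (compare \cite{DM}).

\begin{lem}\label{lem:ER}
The events $E_n$ can be chosen so that (i) holds. Given $x$ and $\rho$ as in (ii), they can be chosen so that (ii) holds as well.
\begin{itemize}
\item[(i)] If $\pi_n$ are charts at points $x_n\to x$, every vague limit point of $\lambda_{\pi_n,r_n}$ has a density $\rho$ with $\int H_+(\rho)\le a(x)$.
\item[(ii)] For the given $x\in\Sp$ and $\rho\geq0$ with $\int H_+(\rho)<a(x)$, there are charts $\pi_n$ at points $x_n\to x$ such that $\lambda_{\pi_n,r_n}\to\rho\,dz$ vaguely.
\end{itemize}
\end{lem}
\begin{proof}
(i) Fix $g\in C_c(\R^m)$ and $\eta>0$. Since $nr_n^m=\log n$, the exponential Markov inequality gives, uniformly over $x$ and charts $\pi$ at $x$,
\[
\PP\Big(\lambda_{\pi,r_n}(g)-\int(e^g-1)\,dz>(1+\eta)a(x)\Big)\le n^{-1-\eta+o(1)}.
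\]
Choose $n^{1+o(1)}$ charts which approximate every pair $(x,M)$ within $r_n/\log n$ in $x$ and $1/\log n$ in $M$. W.h.p.\ none of them satisfies the displayed event. Replacing $\pi_n$ by its approximant does not change vague limits, since the rescaled change of coordinates tends to the identity. Apply a diagonal argument over $\eta$ and over a countable family of $g$ that is dense among the functions supported in each centred ball of integer radius. We can thus arrange that every limit $\lambda$ satisfies
\[
\sup_{g\in C_c}\Big(\lambda(g)-\int(e^g-1)\,dz\Big)\le a(x).
\]
By the dual formula for entropy, the supremum equals $\int H_+(\rho)$ if $\lambda=\rho\,dz$, and is infinite otherwise.

(ii) Fix finitely many disjoint cubes $\sB_j$, and let $\rho_j$ be the mean of $\rho$ on $\sB_j$. There are $n^{1-o(1)}$ charts, at points within $1/\log n$ of $x$, for which the sets $\pi(r_n\bigcup_j\sB_j)$ are disjoint. For one of them, consider the event that each $\pi(r_n\sB_j)$ contains exactly $\lfloor\rho_j|\sB_j|\log n/a(x)\rfloor$ points. By Stirling's formula its Poisson probability is $n^{-\theta+o(1)}$, where $\theta=\sum_j|\sB_j|H_+(\rho_j)/a(x)$. Jensen's inequality gives $\theta<1$. By independence, the probability that no chart succeeds is at most $\exp(-n^{1-\theta-o(1)})=o(n^{-1/2})$. A diagonal argument over finer and larger grids finishes the proof.
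\end{proof}

Let $m\geq5$. Summing Lemma \ref{lem:sample}(c) gives
\begin{equation}\label{eq:Ztail}
\max_{\cN}|Z_\ell|\le Cr_n^2(r_n/\ell)^{1/2}\qquad(\ell\in\cD).
\end{equation}
It follows that $\|u\|_\infty\le C_0^2r_n^2$ for some $C_0\ge1$, which may depend on our sequence of samples. Indeed, otherwise Lemma \ref{lem:blow}(ii) would apply along a subsequence with $r^2=\|u\|_\infty$, and would give $r^2=o(r^2)$.

So Lemma \ref{lem:blow}(i) applies with $r=r_n$. Let $\psi=U+|z|^2/2$ be a limit obtained from charts at $x_n\to x$. By Lemma \ref{lem:ER}(i), $\MA\psi=\rho\,dz$ with $\int H_+(\rho)\le a(x)$.

\emph{We claim that $\psi\in\cC$.} Use Lemma \ref{lem:key} at points of $\cN$, with $r=C_0r_n$ and $\ell=Rr_n$, where $R\geq C_0$ is a power of $2$. With \eqref{eq:Ztail}, this gives in the limit
\begin{equation}\label{eq:decay}
|U(z)|\le C\osc\big(U,B(z,CR)\big)+CR^{-1/2}\qquad(z\in\R^m),
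\end{equation}
where $C$ now depends on $C_0$. If $|z_k|\to\infty$, then $\rho(z_k+\cdot)\to1$ in $L^1_{\rm loc}$, because $H_+(\rho)$ is integrable. By (M1) and (M3), every limit of the convex functions $U(z_k+z)+|z|^2/2$ is $|z|^2/2$ plus a constant. So for fixed $R$ the oscillation in \eqref{eq:decay} tends to $0$ as $|z|\to\infty$. Letting $R\to\infty$ proves the claim.

\emph{Upper bounds.} We have $I_+(\psi)=\int H_+(1\wedge\rho)\le a(x)$ and, by (M4), $I_-(\psi^*)=\int H_+(1\vee\rho)\le a(x)$. By Lemma \ref{lem:const},
\[
U(0)=\psi(0)\le c_+a(x)^{2/m},\qquad-U(0)\le\psi^*(0)\le c_-a(x)^{2/m}.
\]
Here $U(0)=\lim u(x_n)/\eps_n$. Choosing $x_n\in O$ which nearly maximise $\pm u$ gives the upper bounds in \eqref{eq:main}.

\emph{Lower bounds.} Fix a sign, $x\in O$ and $t<c_\pm a(x)^{2/m}$. By scaling, there is $\chi\in\cC$ with $I_\pm(\chi)<a(x)$ and $\chi(0)>t$.

For the sign $+$, apply Lemma \ref{lem:ER}(ii) with $\rho=1\wedge\det D^2\chi$. Every limit $\psi$ along the resulting charts belongs to $\cC$ and satisfies $\MA\psi=\rho\,dz\le\MA\chi$. By (M2), $U(0)\geq\chi(0)>t$.

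For the sign $-$, the finiteness of $I_-(\chi)$ implies $\det D^2\chi>0$ a.e. By (M4), $\MA\chi^*$ has a density $\rho_0$, and Lemma \ref{lem:ER}(ii) applies to $\rho=1\vee\rho_0$. Now (M2) gives $\psi\le\chi^*$ for every limit $\psi$. At a point $z_0\in\partial\chi(0)$ we find $U(z_0)\le\chi^*(z_0)=-\chi(0)<-t$.

The points $\pi_n(0)$ and $\pi_n(r_nz_0)$ eventually lie in $O$. This proves \eqref{eq:main} for $d\geq6$.

\subsection*{The case $d=5$}

Now $m=4$ and $\Gamma(z)=1/(4\pi^2|z|^2)$. Put $\tau(x)=\sqrt{a(x)}/(4\pi)$.

\begin{lem}\label{lem:log}
(i) For each $\eta>0$, w.h.p.\ $|Z(x)|\le(1+\eta)\tau(x)\eps_n$ for all $x\in\cN$.

(ii) Fix $x_0\in\Sp$ and let $\cN_0=\cN\cap B(x_0,1/\log n)$. For each sign, $\max_{\cN_0}(\pm Z)/\eps_n\to\tau(x_0)$ in probability.
\end{lem}
\begin{proof}
By \eqref{eq:green}, uniformly in $x$ and $\ell\le1$,
\begin{equation}\label{eq:var}
\int_{|x'-x|>\ell}f(x')^2G(x,x')^2\,d\mu(x')=\frac{a(x)}{8\pi^2}\log\frac1\ell+O(1)=2\tau(x)^2\log\frac1\ell+O(1).
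\end{equation}
So the function $g_x=fG_{r_n}(x,\cdot)$ has mean $O(1)$ and variance $2\tau(x)^2\log(1/r_n)+O(1)\sim\frac12\tau(x)^2\log n$ under $\mu$. Also $|g_x|\le C\sqrt{n/\log n}$. Bernstein's inequality gives, uniformly in $x$ and $t\geq1$,
\[
\PP\big(|Z(x)|>t\,\tau(x)\eps_n\big)\le2n^{-(1-o(1))t}.
\]
This proves (i). It also shows that the positive part of $\max_{\cN_0}(\pm Z)/\eps_n-\tau_0$ tends to $0$ in $L^1$, where $\tau_0=\tau(x_0)$. For (ii) it therefore suffices to prove
\begin{equation}\label{eq:mean}
\E\max_{\cN_0}\big(\pm\sqrt n\,Z\big)\geq(\tau_0-o(1))\log n .
\end{equation}

We first pass to a Gaussian vector, using Lindeberg's method for a smoothed maximum as in \cite{CCK}. Write $\pm\sqrt nZ=\sum_iW_i$ in $\R^{\cN_0}$, where $W_i(x)=\pm n^{-1/2}(\mu(g_x)-g_x(X_i))$. Let $W_i'$ be independent centred Gaussian vectors with the same covariance, and $\cG=\sum_iW'_i$. Put $\beta=(\log n)^{1/8}$ and $\Psi(w)=\beta^{-1}\log\sum_xe^{\beta w(x)}$. Then $0\le\Psi(w)-\max w\le(\log n)/\beta$. For $0\le t\le1$,
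\[
\Big|\frac{d^3}{dt^3}\Psi(w+tW)\Big|\le8\beta^2e^{2\beta\|W\|_\infty}\,\frac{\sum_xe^{\beta w(x)}|W(x)|^3}{\sum_xe^{\beta w(x)}} .
\]
For $W=W_i$ we have $\|W\|_\infty\le C(\log n)^{-1/2}$, hence $n\,\E(e^{2\beta\|W\|_\infty}|W(x)|^3)\le C\sqrt{\log n}$. The same bound holds for $W=W_i'$ by Cauchy--Schwarz, since this vector has at most $n$ Gaussian coordinates of variance $O(\log n/n)$. Replacing the $W_i$ by the $W'_i$ one at a time therefore changes $\E\Psi$ by $O(\beta^2\sqrt{\log n})=o(\log n)$. So it is enough to prove \eqref{eq:mean} for $\cG$.

Let $x,x'\in\cN_0$ be at distance $\ell\geq r_n$. By \eqref{eq:green}, the integral of $|g_xg_{x'}|$ over $B(x,2\ell)$ is $O(1)$. By Cauchy--Schwarz and \eqref{eq:var}, the integral over the complement is at most $2\tau_0^2\log(1/\ell)+O(1)$. Hence
\begin{equation}\label{eq:incr}
\E\big(\cG(x)-\cG(x')\big)^2\geq4\tau_0^2\log\big(|x-x'|/r_n\big)-C .
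\end{equation}

We finish with the usual comparison to a branching random walk (see for instance \cite{BZ}). Fix an integer $k\geq2$. Let $J$ be the largest integer with $(2k)^{-J-1}\geq r_n(\log n)^3$, so that $J\sim\log n/(4\log2k)$. To a word $w=(w_1,\dots,w_J)$ with letters in $\{0,\dots,k-1\}^4$, associate the point with coordinate $(\log n)^{-2}\sum_i(2k)^{-i}w_i$ in a chart at $x_0$. Let $x(w)\in\cN_0$ be a nearest point of $\cN$. If $w$ and $w'$ first differ at position $i$, then
\[
|x(w)-x(w')|\geq C^{-1}(\log n)^{-2}(2k)^{-i}\geq C^{-1}(2k)^{J-i+1}\,r_n\log n .
\]
For large $n$, the right side of \eqref{eq:incr} is then at least $4\tau_0^2(J-i+1)\log2k$. This is the corresponding mean square increment for a branching random walk with $J$ generations, $k^4$ children per individual, and independent centred Gaussian steps of variance $s^2=2\tau_0^2\log2k$. The expected maximum of that walk is equivalent to $Js\sqrt{2\log k^4}$, by \cite{Bi} and Gaussian concentration. The Sudakov--Fernique inequality now gives
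\[
\liminf_n\frac{\E\max\cG}{\log n}\geq\tau_0\sqrt{\frac{\log k}{\log2k}} .
\]
Letting $k\to\infty$ proves \eqref{eq:mean}.
\end{proof}

Shrink $E_n$ so that Lemma \ref{lem:log}(i) holds on it with $\eta=1$, and take $r^2=\max(\|u\|_\infty,\eps_n)$. Since $\eps_n/r_n^2=\sqrt{\log n}\to\infty$, Lemma \ref{lem:blow}(ii) applies. It gives $r^2\le C\eps_n+o(r^2)$, so $r^2=O(\eps_n)$. The same lemma then reads
\[
\sup_{x\in\Sp}|u(x)-Z(\hat x)|=o(\eps_n).
\]
Together with Lemma \ref{lem:log} and the continuity of $a$, this proves \eqref{eq:main} for $d=5$. In all dimensions $d\ge5$, the statement on $d_H(P_n,K)$ follows by taking $O=\Sp$, since $c_-\le c_+$. \hfill$\Box$

\end{document}
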